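\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pf}[2]{\medskip\noindent\textsc{Proof of #1} \ref{#2}. }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}
\title{The optimal rate of convergence of maxima\\ in a dependent H\"usler-Reiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Linearly normalized maxima of $n$ independent, identically distributed Gaussian vectors approach the H\"usler-Reiss distribution no faster than $1/\ln n$. We determine the best rate when the vectors keep a common standard bivariate Gaussian law but may depend on each other in any jointly Gaussian way. For every fixed value of the H\"usler-Reiss parameter, the smallest possible Kolmogorov distance is $n^{-1/2+o(1)}$. This rate is attained by specially constructed non-stationary arrays with their own norming constants, and the lower bound holds for all covariances and all norming constants. The same rate is optimal for the Gumbel approximation of the maximum of $n$ correlated standard Gaussian variables.

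{\bf Key Words:} H\"usler-Reiss max-stable distribution; rate of convergence; dependent triangular arrays; Ehrhard's inequality.
\end{quote}

\section{Introduction}
Gaussian maxima are the standard example of slow convergence in extreme value theory. Let $\{(X_{nk},Y_{nk}),1\le k\le n,n\ge1\}$ be a triangular array in which each vector of the $n$th row has the standard bivariate Gaussian distribution function $F_{\rho_n}$ with correlation $\rho_n$. Write $\Phi$ and $\varphi$ for the $N(0,1)$ distribution function and density, put $\oP=1-\Phi$, and define $b_n$ by $n\oP(b_n)=1$. Suppose that the vectors in a row are independent and that
\begin{equation}\label{HR}
\tfrac12b_n^2(1-\rho_n)\to\lambda^2,\qquad \lambda\in[0,\infty].
\end{equation}
H\"usler and Reiss \cite{HR} proved that $F^n_{\rho_n}(b_n+x/b_n,b_n+y/b_n)$ then converges to $H_\lambda(x,y)=e^{-V(x,y)}$, where
\[
V(x,y)=e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)+e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big).
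\]
The margins of $H_\lambda$ equal the Gumbel distribution $\Lambda(x)=\exp(-e^{-x})$. The boundary cases are $H_0(x,y)=\Lambda(\min(x,y))$ and $H_\infty(x,y)=\Lambda(x)\Lambda(y)$.

Hashorva, Peng and Weng \cite{HPW} expanded the error in powers of $b_n^{-2}$ under refinements of \eqref{HR}, and found the rate $1/\ln n$ in every case they treated; see also \cite{FR,LP14}. Tuning $\rho_n$ or the norming constants cannot improve this, because by Hall \cite{Hall79} the margins alone have an error of at least that order. Higher powers of $1/\ln n$ can be reached by transforming the maximum or by changing the approximating law \cite{Hall80,Cohen,ZX}. Correlations that vary along the row are studied in \cite{EKS,LP15}.

Dependence within the rows has a long history as well \cite{Berman,MY,HHR,HW}. For rates of convergence it is usually treated as a source of additional error, to be bounded by comparison with the independent case; see Rootz\'en \cite{Root}. Here we ask whether it can instead cancel the error terms of \cite{HPW}. {\it If every vector in the row still has distribution $F_{\rho_n}$, and the normalization is still linear, how fast can the maxima converge to $H_\lambda$?} We have not found this question in the literature. The closest one known to us is that of Kartsioukas, Gao and Stoev \cite{KGS}, who ask whether dependence can make Gaussian maxima concentrate faster around a constant.

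We show that the best rate is $n^{-1/2+o(1)}$. Our rows consist of independent blocks of widely different sizes, each with a common Gaussian factor. Mixing the sizes straightens the Gaussian tail into an exponential one. Blocks with two slightly different factor loadings then remove the remaining error in finitely many steps. The matching lower bound comes from Ehrhard's inequality.

Section \ref{sec2} states the results and Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}
A {\it Gaussian row} with correlation $\rho$ is a jointly Gaussian family $(X_{nk},Y_{nk})$, $1\le k\le n$, in which every vector has distribution function $F_\rho$. The covariances between different vectors are arbitrary, and the joint law may be singular. For such a row and norming constants $a_n\in\R$, $h_n>0$ put
\[
\Delta_n=\sup_{x,y\in\R}\Big|\PP\Big(\max_{k\le n}X_{nk}\le a_n+\frac{x}{h_n},\ \max_{k\le n}Y_{nk}\le a_n+\frac{y}{h_n}\Big)-H_\lambda(x,y)\Big|.
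\]

\begin{theorem}\label{th1}
Fix $\lambda\in(0,\infty)$. There are constants $a_n\sim h_n\sim(\frac32\ln n)^{1/2}$ and, for all large $n$, Gaussian rows with correlations $\rho_n$ given by
\begin{equation}\label{HRnew}
\tfrac12h_n^2(1-\rho_n)=\lambda^2,
\end{equation}
such that $\Delta_n\le n^{-1/2+o(1)}$. The same bound is attained for $\lambda=0$ with $\rho_n=1$, and for $\lambda=\infty$ with $\rho_n=0$.
\end{theorem}

The exponent cannot be improved, even for one margin.

\begin{theorem}\label{th2}
There are absolute constants $C$ and $n_0$ such that for $n\ge n_0$, every centered Gaussian vector $(X_1,\dots,X_n)$ with unit variances, and all $a\in\R$, $h>0$,
\[
\sup_{x\in\R}\Big|\PP\Big(\max_{k\le n}X_k\le a+\frac xh\Big)-\Lambda(x)\Big|\ge n^{-1/2}(\ln n)^{-C}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For each fixed $\lambda\in[0,\infty]$, the infimum of $\Delta_n$ over all Gaussian rows and all norming constants is $n^{-1/2+o(1)}$. So is the infimum of the univariate distance in Theorem \ref{th2}.
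\end{corollary}

\begin{remark}
{\rm (i) Accuracy $\eta$ therefore requires $\eta^{-2+o(1)}$ vectors as $\eta\to0$, whereas independent rows require at least $e^{c/\eta}$.

(ii) Relation \eqref{HRnew} is the H\"usler-Reiss condition for the scale actually used. That scale is not $b_n$, since $h_n^2\sim\frac34b_n^2$.

(iii) Theorem \ref{th1} is an existence result. The block sizes are selected by a probabilistic argument, the rows are not stationary, and we do not quantify the $o(1)$.}
\end{remark}

\section{Proofs}\label{sec3}
Until the end of the proof of Theorem \ref{th1}, fix $\lambda\in(0,\infty)$ and $\ep\in(0,1/100]$, and let $B$ be a large parameter. Positive constants $C,c$, the implied constants, and the threshold for $B$ may depend on $\lambda$ and $\ep$. Set
\begin{gather*}
\sigma^2=\tfrac23B,\qquad L=(\tfrac13-6\ep)B,\qquad \kappa=1+\ep,\qquad \delta=\ep^2/7,\\
x_0=(1+4\ep)B,\qquad x_1=x_0+\tfrac12\ep B,\qquad x_2=x_0+\tfrac34\ep B,\qquad \bar A=x_0+\ep B.
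\end{gather*}
We write $M_k$ for the maximum of $k$ independent $N(0,1)$ variables, with $M_0=-\infty$, and $M'_k$ for a maximum formed from an independent sequence. An analytic function is called real if it is real at real arguments.

We use three elementary facts. First, $|\varphi(v+i\omega)|=e^{\omega^2/2}\varphi(v)$ for real $v,\omega$. Integration along horizontal lines gives
\begin{equation}\label{mod}
|\Phi(v+i\omega)|\le e^{\omega^2/2}\Phi(v),\qquad |\oP(v+i\omega)|\le e^{\omega^2/2}\oP(v).
\end{equation}
Second, let $p(v)=-\ln\oP(v)$ and let $v(p)$ be its inverse. By Mills' ratio, $p'(v)\ge v$ for real $v$, and $p'=v+O(1)$ on the complex disc of radius $2$ about a large real $v$. Hence the inverse continues analytically, and for large real $p$ and complex $|\zeta|\le v(p)$,
\begin{equation}\label{inv}
v'(p+\zeta)=\frac{1+O(1/v(p))}{v(p)},\qquad v(p+\zeta)=v(p)+\zeta\,\frac{1+O(1/v(p))}{v(p)}.
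\end{equation}
Third, let $G(x)=1/(1+e^{-\kappa x})$ be a logistic distribution function and $\overline G=1-G$. If $\Psi$ is analytic and rapidly decreasing on $|\im z|\le\pi/\kappa$, then
\begin{equation}\label{St}
\Psi(x)=\int_\R D\Psi(\mu)\,\overline G(x-\mu)\dd\mu,\qquad
D\Psi(\mu)=\frac{\kappa}{2\pi i}\Big[\Psi\Big(\mu-\frac{i\pi}\kappa\Big)-\Psi\Big(\mu+\frac{i\pi}\kappa\Big)\Big].
\end{equation}
This is the Stieltjes inversion formula \cite{Widder}. It follows by integrating $\kappa\Psi(\zeta)/(1-e^{\kappa(x-\zeta)})$ around the strip.

The link between logistic laws and geometric sample sizes is classical \cite{Voorn}. We need a version with exponentially small error.

\begin{lemma}\label{le1}
Let $B/4\le s^2\le B$ and $(1+2\ep)s^2+\ep B\le\mu\le B$. There is a random integer $K$ with $0\le K\le k^*:=\exp((\mu+\ep B)^2/(2s^2))$ such that
\[
|\E\Phi^K(x/s)-G(x-\mu)|\le e^{\mu-x-\ep^2B/5},\qquad x\in\R.
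\]
\end{lemma}

\pf{Lemma}{le1} Put $p_0=p((\mu-\ep B)/s)$ and consider $g(\zeta)=G(sv(\zeta)-\mu)$ on the half-strip $\re\zeta\ge p_0$, $|\im\zeta|\le\pi$. Since $v(p_0)\ge(1+2\ep)s$, \eqref{inv} shows that $0<\kappa s\im v(\zeta)<\pi$ when $\im\zeta>0$. Thus $g$ is analytic on the half-strip, and
\[
m(p):=\pi^{-1}\im g(p+i\pi)>0.
\]
On the vertical edge $|g|=O(e^{-\ep B})$, and $1-g$ is integrable at infinity. Let $P=p(x/s)\ge p_0+1$. Integrating $1-g(\zeta)$ and $(1-g(\zeta))/(1-e^{P-\zeta})$ around the half-strip yields
\begin{equation}\label{mix}
\int_{p_0}^\infty m(p)\dd p=1+O(e^{-\ep B}),\qquad
\overline G(x-\mu)=\int_{p_0}^\infty\frac{m(p)}{1+e^{P-p}}\dd p+O(e^{-\ep B+p_0-P}).
\end{equation}
For the second identity, note that $1/(1-e^{P-\zeta})$ has integral zero over the vertical edge.

Draw $p$ from the density proportional to $m$, and let $K'$ be geometric on $\{0,1,\dots\}$ with mean $e^p$. Given $p$, the mean of $1-\Phi^{K'}(x/s)$ is $1/(1+e^{P-p})$. So $\E\Phi^{K'}(x/s)=G(x-\mu)+O(e^{-\ep B})$ for $P\ge p_0+1$. By monotonicity this holds for all $x$, because both sides are $O(e^{-\ep B})$ at $P=p_0+1$. For $x\ge\mu$ we have $P-p_0\ge\kappa(x-\mu)+1$, and \eqref{mix} gives
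\begin{equation}\label{tail}
1-\E\Phi^{K'}(x/s)\le Ce^{-\kappa(x-\mu)}.
\end{equation}
Since $k^*\oP((\mu+\ep B/2)/s)\to\infty$, \eqref{tail} at $x=\mu+\ep B/2$ implies $\PP(K'>k^*)\le Ce^{-\ep B/2}$. Take $K=K'\mathbf 1\{K'\le k^*\}$. For $x\le\mu+\ep B/4$ the error is at most $Ce^{-\ep B/2}\le Ce^{\mu-x-\ep B/4}$. For larger $x$ both tails are at most $Ce^{-\kappa(x-\mu)}\le Ce^{\mu-x-\ep^2B/4}$. \QED

\medskip
Let $\gamma=B^{-\alpha}$ with fixed $\alpha\in(0,1/2)$; only finitely many values of $\alpha$ will be used. Put $\sigma_1=\sigma$, $\sigma_2=(1+\gamma)\sigma$ and $s_i^2=B-\sigma_i^2=B/3+o(B)$. A {\it $\gamma$-block} of type $(k_1,k_2)$, where $0\le k_i\le e^B$, is the family
\[
\sigma_iN+s_iN_{il},\qquad 1\le l\le k_i,\quad i=1,2,
\]
with $N,N_{il}$ independent $N(0,1)$ variables. Every member is $N(0,B)$. Let $S$ be the maximum of the block and $\tau(x)=\PP(S>x)$. A {\it system} is a finite family of independent nonempty blocks. Its {\it size} is its total number of variables. Summing over its blocks, we put
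\[
T(x)=\sum\tau(x),\qquad W=\sum(\E e^{S/2})^2.
\]

\begin{lemma}\label{le2}
For a $\gamma$-block, $\tau$ is analytic and $|\t{}\tau|\le5$ on the strip $|\im x|\le1/(\gamma\ln B)$.
\end{lemma}

\pf{Lemma}{le2} Conditioning on $u=x-\sigma N$ gives
\[
1-\tau(x)=\int\frac1\sigma\varphi\Big(\frac{x-u}\sigma\Big)\Phi^{k_1}\Big(\frac u{s_1}\Big)\Phi^{k_2}\Big(\frac{(1+\gamma)u-\gamma x}{s_2}\Big)\dd u.
\]
For $x$ in the strip the Gaussian density has $L^1$ norm at most $2$, since $\gamma\sigma\to\infty$. The argument of the last factor is $v+i\omega$ with $|\omega|\le1/(s_2\ln B)$. We have
\[
|\Phi(v+i\omega)|\le1-\oP(v)+2|\omega|\varphi(v),\qquad \varphi(v)\le(1+v_+)\oP(v).
\]
So $|\Phi(v+i\omega)|\le1$ unless $v>s_2\ln B/2-1$, and in that case it is at most $1+e^{-2B}$. The last factor is therefore bounded by $2$. \QED

\medskip
The next lemma is the main step. It produces an exponential tail together with any small analytic perturbation.

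\begin{lemma}\label{le3}
Let $x_0-L\le A\le\bar A$. Let $f$ be real and analytic on $|\im z|\le10/\gamma$. Suppose that on this strip $f$ decreases faster than any exponential as $|\re z|\to\infty$, and $|f(z)|\le e^{A-\re z-\delta B/4}$. Then some system of $\gamma$-blocks satisfies
\begin{gather*}
|T(x)-e^{A-x}-f(x)|\le e^{A-x-\delta B},\qquad x_0\le x\le A+L,\\
W\le e^{A-B/6+2\ep B},\qquad \text{\rm size}\le\exp\big((\tfrac23+8\ep)B-\tfrac32(\bar A-A)\big).
\end{gather*}
\end{lemma}

\pf{Lemma}{le3} {\it Step 1: an exact positive mixture.} Let $Y_i=\mu_i+\sigma_iN+\xi_i$, $i=1,2$, where $\xi_1,\xi_2$ have law $G$ and $N,\xi_1,\xi_2$ are independent. Define $\Psi$ by
\[
\Psi(x-\sigma_1u,x-\sigma_2u)=\sqrt2\,f(x)\,e^{\sigma u-\sigma^2/2}e^{-(u-\sigma)^2/2}.
\]
Then $\E\Psi(x-\sigma_1N,x-\sigma_2N)=f(x)$. In terms of the arguments $z_1,z_2$ of $\Psi$ we have $u=(z_1-z_2)/(\gamma\sigma)$ and $x=z_1+(z_1-z_2)/\gamma$. If $|\im z_i|\le\pi$, then $\im u=o(1)$ and $|\im x|\le10/\gamma$. We may thus apply \eqref{St} in both variables, which gives
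\[
f(x)=\int\PP(Y_1>x,Y_2>x)\dd\nu,\qquad \dd\nu=D_1D_2\Psi(\mu_1,\mu_2)\dd\mu_1\dd\mu_2.
\]
The signed measure $\nu$ is real. Introduce coordinates $(\mu,w)$ and a reference measure by
\[
\mu_1=\mu,\qquad \mu_2=\mu-\gamma\sigma(\sigma+w),\qquad \dd\nu_0=e^{A-\mu-\sigma^2/2}\varphi(w)\dd\mu\dd w.
\]
The bound on $f$ gives $|\nu|\le C\gamma\sigma e^{-\delta B/4}\nu_0$.

Put $Y_3=\max(Y_1,Y_2)$. Integration in $\mu$ shows that $\sum_{i\le3}\int\PP(Y_i>x)\dd\nu_0=Ze^{A-x}$, where
\[
Z=e^{-\sigma^2/2}\sum_{i\le3}\int\E e^{Y_i-\mu}\varphi(w)\dd w\in[1,Ce^{\gamma^2\sigma^2}].
\]
As $Z=e^{o(B)}$, the measures $\nu_1=\nu_2=\nu_0/Z+\nu$ and $\nu_3=\nu_0/Z-\nu$ lie between $0$ and $2\nu_0$. By inclusion and exclusion,
\begin{equation}\label{exact}
e^{A-x}+f(x)=\sum_{i\le3}\int\PP(Y_i>x)\dd\nu_i.
\end{equation}

{\it Step 2: truncation.} From now on $x\in[x_0,A+L]$. Restrict the three measures to
\[
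\mathcal D=\{x_0-\ep B\le\mu+\sigma^2\le A+L+\ep B,\ |w|\le\sqrt B\}.
\]
Chernoff's bound with exponents $1\pm\ep/2$ gives
\[
e^{A-\mu-\sigma^2/2}\int\PP(Y_i>x)\varphi(w)\dd w\le e^{A-x}\exp\Big(-\frac\ep2|\mu+\sigma^2-x|+\frac{\ep^2B}8+o(B)\Big).
\]
Hence the restriction on $\mu$ changes \eqref{exact} by at most $e^{A-x-3\ep^2B/8+o(B)}$. For the restriction on $w$, integrate in $\mu$ first. The change is at most
\[
e^{A-x+o(B)}\int_{|w|>\sqrt B}e^{\gamma\sigma|w|}\varphi(w)\dd w=e^{A-x-B/2+o(B)}.
\]

{\it Step 3: Gaussian blocks.} Write $d=(\bar A-A)/B$ and $\mu=(\frac13+t)B$. On $\mathcal D$ we have $3\ep\le t\le\frac13-d$ and $\mu_2=\mu+o(B)$. So Lemma \ref{le1} applies to $(\mu_i,s_i)$ and provides independent integers $K_i\le k_i^*\le e^B$. Replace $Y_1,Y_2,Y_3$ by the maxima of blocks of types $(K_1,0)$, $(0,K_2)$, $(K_1,K_2)$. Given $N$, each tail changes by at most $e^{-\ep^2B/5}\sum_{i\le2}e^{\mu_i+\sigma_iN-x}$. The range of $\mu$ has length $O(B)$. We therefore obtain a finite positive measure $\Pi$ on block types with
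\begin{equation}\label{mean}
\int\tau(x)\dd\Pi=e^{A-x}+f(x)+O(e^{A-x-\ep^2B/6}).
\end{equation}

For $k\le k_i^*$ and $\theta=(\mu_i+\ep B)/s_i^2\ge1$ we have $\E e^{\theta s_iM_k}\le k_i^*e^{\theta^2s_i^2/2}=e^{\theta(\mu_i+\ep B)}$. By Jensen's inequality, every block arising from $(\mu,w)$ satisfies
\[
\E e^{\beta S}\le\exp\big(\beta(\mu+\ep B)+\beta^2\sigma^2/2+o(B)\big),\qquad 0<\beta\le1.
\]
The choices $\beta=1$ and $\beta=1/2$ yield
\begin{equation}\label{small}
\tau(x)\le e^{A-x-3\ep B},\qquad \int(\E e^{S/2})^2\dd\Pi\le e^{A-B/6+\ep B+o(B)}.
\end{equation}
The $\mu$-density of $\nu_0$ is $\exp((\frac13+5\ep-d-t)B)$, and $\ln k_i^*=\frac32(\frac13+t+\ep)^2B+o(B)$. The sum of these two exponents, divided by $B$, is at most $\frac12-d+\frac32t^2+7.1\ep$. Since $\frac32t^2\le t/2\le\frac16-\frac d2$,
\begin{equation}\label{cost}
\int(k_1+k_2)\dd\Pi\le\exp\big((\tfrac23-\tfrac32d+7.5\ep)B\big).
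\end{equation}

{\it Step 4: selecting the system.} Take the block types from a Poisson process with intensity $\Pi$ and discard empty blocks. Then $T(x)$ has mean \eqref{mean}, and by \eqref{small} its variance is at most $2e^{2(A-x)-3\ep B}$. Take a grid in $[x_0,A+L]$ that contains the endpoints, has mesh at most $e^{-\ep B/2}$, and has $O(Be^{\ep B/2})$ points. By Chebyshev's inequality, with probability tending to one, $T(x)$ is within $e^{A-x-\ep B/2}$ of its mean at all grid points.

The function $T$ is monotone, and $e^{A-x}+f(x)$ has derivative $O(e^{A-x})$ by Cauchy's estimate. This gives the first claim on the whole interval. By \eqref{small}, \eqref{cost} and Markov's inequality, the other two claims also hold with probability tending to one. Fix a realization that satisfies all three. \QED

\begin{lemma}\label{le4}
Let $A\le\bar A$. Let $f$ be real and analytic on $|\im z|\le B^{1/3}$, with $|f(z)|\le e^{A-\re z-\ep B/2}$ there. Then some system satisfies
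\begin{gather*}
|T(x)-e^{A-x}-f(x)|\le Ce^{-L},\qquad x\ge x_1,\\
W\le e^{A-B/6+2\ep B},\qquad \text{\rm size}\le\exp\big((\tfrac23+9\ep)B-\tfrac32(\bar A-A)\big).
\end{gather*}
\end{lemma}

\pf{Lemma}{le4} For $j\ge-1$ put
\[
A_j=A+\ln(1-e^{-\delta B/2})-j\delta B/2,\qquad \gamma_j=B^{-1/(j+4)},\qquad I_j=[x_0+jB^{0.9},A_j+L].
\]
Then $\sum_{j\ge0}e^{A_j}=e^A$. Let $J\ge-1$ be the least index with $A_{J+1}+L<x_1$, so that $J\le2/\delta$. For $0\le j\le J$ we construct a system of $\gamma_j$-blocks with tail sum $T_j$. We require that
\begin{equation}\label{ind}
R_j(x):=\sum_{i=0}^j\big(T_i(x)-e^{A_i-x}\big)-f(x)\quad\text{satisfies}\quad |R_j(x)|\le2e^{A_j-x-\delta B}\ \text{ on }I_j.
\end{equation}
For $j=-1$ this bound holds on all of $\R$.

Suppose the systems up to $j-1$ have been chosen, and put $r(z)=e^{z-A_j}R_{j-1}(z)$. On $I_{j-1}$ we have $|r|\le2e^{-\delta B/2}$. Each earlier system has at most $e^B$ blocks. So by Lemma \ref{le2}, $r$ is analytic with $|r(z)|\le e^{CB}(1+e^{\re z})$ on the strip
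\[
|\im z|\le\omega_j:=1/(\gamma_{j-1}\ln B)\le B^{1/3}.
\]
Let $I'$ be the $\frac12B^{0.9}$-neighborhood of $I_j$, and put $\chi(z)=\int_{I'}\varphi(z-u)\dd u$. Then $|\chi(z)|\le e^{(\im z)^2/2}\chi(\re z)$. Also, $I'$ is at distance at least $\frac12B^{0.9}$ from the complement of $I_{j-1}$. Hence $|r\chi|\le2e^{-\delta B/2}$ on $\R$ and $|r\chi|\le e^{CB}$ on the strip. Because $10/\gamma_j=o(\omega_j)$, the three lines theorem gives
\[
|r\chi|\le e^{-\delta B/4}\qquad\text{on }|\im z|\le10/\gamma_j.
\]
Apply Lemma \ref{le3} with $\gamma_j$, $A_j$ and the function $-R_{j-1}\chi$. Since $0\le1-\chi\le e^{-B}$ on $I_j$, the resulting system satisfies \eqref{ind}.

Take the union of these systems, which is empty if $J=-1$. The bounds on $W$ and on the size follow by summation. Given $x\ge x_1$, let $j\in\{-1,\dots,J\}$ be the least index with $x>A_{j+1}+L$. Then $j=-1$ or $x\in I_j$, so $|R_j(x)|\le2e^{-L}$. Moreover $\sum_{i>j}e^{A_i-x}\le2e^{-L}$, and $0\le T_i(x)\le T_i(A_i+L)\le2e^{-L}$ for $j<i\le J$. This proves the first claim. \QED

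\medskip
Lemma \ref{le4} controls the sum of the tails. For the distribution function of the maxima we must also cancel the error of the Poisson approximation, which depends on both coordinates. The last lemma provides the freedom to do so. Let $\phi$ be the Gaussian density on $\R^2$ with mean $(\sqrt B/2,\sqrt B/2)$, variances $0.7$ and covariance $-0.3$. For $k=(k_1,k_2)$ let $\phi_k$ be the density of $(M_{k_1},M'_{k_2})$. Put $\mathcal B=[0.01\sqrt B,\sqrt B]^2$, and let $\|\cdot\|$ be the supremum norm on the complex $1$-neighborhood of $\mathcal B$.

\begin{lemma}\label{le5}
There is a family of $O(B^4)$ pairs $k$ of positive integers, with weights $w_k\in(0,1]$ and linear functionals $U_k$, such that
\[
\max(k_1,k_2)\le\min\big(e^B,\ e^{B/4+o(B)}w_k^{-3/2}\big),
\]
and such that for every bounded analytic function $g$ on the neighborhood,
\[
|U_kg|\le C\|g\|,\qquad \int_{\R^2}\Big|g\phi\mathbf 1_{\mathcal B}-\sum_kw_k(U_kg)\phi_k\Big|\le e^{-B/6+o(B)}\|g\|.
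\]
Moreover $U_k1=1$, and $U_kg$ is real when $g$ is real.
\end{lemma}

\pf{Lemma}{le5} Write $u_i=v_i-\sqrt B/2$. Then $\phi(v)$ is a constant multiple of $e^{-BQ}$, where
\[
2BQ=u_1^2+u_2^2+\tfrac34(u_1+u_2)^2.
\]
Let $\mathcal E=\{Q\le1/6\}$. We have $u_i^2\le1.4BQ$ and $(u_1+u_2)^2\le1.6BQ$. Therefore, on $\mathcal E$,
\begin{equation}\label{slope}
0.016\le\frac{v_i}{\sqrt B}\le0.984,\qquad \theta_i:=-\frac{\partial_i\ln\phi}{v_i}=1-\frac{\sqrt B/2-\frac34(u_1+u_2)}{v_i}\in[-C,0.9].
\end{equation}
Pass to the coordinates $p_i=p(v_i)$, which preserves $L^1$ distances between densities. The sets $\mathcal B,\mathcal E$ become $\mathcal B',\mathcal E'$, and $g\phi$ becomes
\[
q_g(p)=(g\phi)(v(p_1),v(p_2))\,v'(p_1)v'(p_2).
\]
Assume $\|g\|\le1$.

We first replace $q_g$ by a globally analytic function. Let $\Gamma$ consist of the two horizontal sides of the positively oriented rectangle that lies over a side of $\mathcal B'$ and has $|\im\zeta|\le10$. Put
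\[
q^\circ(z)=\frac1{(2\pi i)^2}\int_{\Gamma\times\Gamma}q_g(\zeta)\prod_{i=1}^2\frac{e^{-(z_i-\zeta_i)^2}}{\zeta_i-z_i}\dd\zeta_1\dd\zeta_2,\qquad |\im z_i|\le9.
\]
By Cauchy's formula, $q^\circ=q_g+O(e^{-cB^2})$ when $\re z$ is within $cB$ of $\mathcal E'$, for $c$ small enough. By \eqref{inv}, $|q_g(\zeta)|\le Cq_1(\re\zeta)$ on $\Gamma\times\Gamma$.

Next we deconvolve the Gumbel density $\Lambda'$. Let $\vartheta(\mathrm d\zeta)=(2\pi i)^{-1}\exp(e^\zeta)\dd\zeta$ on the boundary of $\{\re\zeta\ge0,|\im\zeta|\le\pi\}$, oriented from $\infty-i\pi$ to $\infty+i\pi$. Euler's and Hankel's integrals for the gamma function read
\[
\int e^{-sx}\Lambda'(x)\dd x=\mathit\Gamma(1+s)\quad(\re s>-1),\qquad \int e^{-s\zeta}\vartheta(\mathrm d\zeta)=\frac1{\mathit\Gamma(1+s)}.
\]
Put $m_g(z)=\iint q^\circ(z-\zeta)\vartheta(\mathrm d\zeta_1)\vartheta(\mathrm d\zeta_2)$. Taking Fourier transforms shows that $q^\circ=m_g*(\Lambda'\otimes\Lambda')$. The tails of $\vartheta$ are doubly exponential, so for $|\im z_i|\le1$,
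\begin{equation}\label{env}
|q^\circ(z)|+|m_g(z)|\le C\int_{\mathcal B'}q_1(p)e^{-|\re z-p|^2/2}\dd p.
\end{equation}

Replace the convolution by its Riemann sum over the lattice $B^{-1}\mathbb Z^2$. By Poisson summation, with contours shifted by $\pm i$, the $L^1$ error is $O(e^{-2\pi B})$. Points of $\mathcal B'$ within $B^{0.7}$ of the complement of $\mathcal E'$ have $Q\ge1/6-o(1)$, and so have total $q_1$-mass at most $e^{-B/6+o(B)}$. By \eqref{env}, both the mass of $|q^\circ|$ outside $\mathcal E'$ and the contribution of the lattice points outside $\mathcal E'$ obey the same bound. Consequently
\begin{equation}\label{latt}
\Big\|q_g\mathbf 1_{\mathcal B'}-B^{-2}\sum_{p\in\mathcal E'\cap B^{-1}\mathbb Z^2}m_g(p)\,(\Lambda'\otimes\Lambda')(\cdot-p)\Big\|_{L^1}\le e^{-B/6+o(B)}.
\end{equation}

For $p\in\mathcal E'$ and $|\zeta_i|\le3\ln B$, \eqref{inv} gives $q_1(p-\zeta)=q_1(p)e^{\theta_1\zeta_1+\theta_2\zeta_2+o(1)}$. The rest of $\vartheta$ has total variation $O(e^{-B^2})$, while $q_1(p)\ge e^{-B}$. Hence, uniformly on $\mathcal E'$,
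\[
\frac{m_1(p)}{q_1(p)}=\frac1{\mathit\Gamma(1-\theta_1)\mathit\Gamma(1-\theta_2)}+o(1),\qquad |m_g(p)|\le Cq_1(p).
\]
By \eqref{slope}, $cq_1\le m_1\le Cq_1$ on $\mathcal E'$.

It remains to pass to integer sample sizes. Here $p_i\ge10^{-4}B$. Up to mass $\exp(-e^{p_i})$, the function $\Lambda'(\cdot-p_i)$ is the density of $p(M_K)$ with $K$ Poisson of mean $e^{p_i}$. Conditioning on $|K-e^{p_i}|\le e^{2p_i/3}$ costs less than $e^{-B}$. By Carath\'eodory's theorem, some law on at most $l+1$ of these integers has the same first $l$ moments as the conditioned law. The $j$th derivative in $k$ of the density $ku^{k-1}$ of $\Phi(M_k)$ has $L^1(0,1)$ norm $O(k^{-j})$. By Taylor's formula, this last replacement has $L^1$ error $O(e^{-(l+1)p_i/3})\le e^{-B}$ for a large absolute constant $l$.

Each lattice point $p$ in \eqref{latt} thus gives a bounded number of pairs $k$. Their weights $w_k$ sum to $B^{-2}m_1(p)\le e^{-BQ}$. For these pairs put $U_kg=m_g(p)/m_1(p)$. Finally, $\ln k_i\le v_i^2/2+O(\ln B)$ and $v_i^2/2\le B/4+u_i^2\le B/4+1.4BQ$, which proves the bound on $k$. \QED

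\pf{Theorem}{th1} Put $\ell=\sqrt2\lambda$. If $(\eta_1,\eta_2)$ is Gaussian with identically distributed components and $\operatorname{Var}(\eta_1-\eta_2)=4\lambda^2$, exponential tilting gives the standard representation (cf.\ \cite{KSH})
\begin{equation}\label{rep}
\E e^{-\min(x-\eta_1,y-\eta_2)}=\E e^{\eta_1}\,V(x,y).
\end{equation}

We turn a block into bivariate vectors by {\it marking} it with a pair $k$ of integers in $[1,e^B]$. Take new independent $N(0,1)$ variables $N'_j,N''_j$, shared by the whole block. Replace each member $X$ by the vectors
\[
\big(X+\ell N'_{\min(j,k_1)},\ X+\ell N''_{\min(j,k_2)}\big),\qquad 1\le j\le\max(k_1,k_2).
\]
All these vectors are centered, with variances $h^2=B+2\lambda^2$ and correlation $1-2\lambda^2/h^2$. Their componentwise maximum is $(S+\ell M_{k_1},S+\ell M'_{k_2})$. Write its distribution function as $1-P(x,y)$. If all blocks of a system are marked independently with the same $k$, then
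\begin{equation}\label{marked}
\sum P(x,y)=\E\,T\big(\min(x-\ell M_{k_1},y-\ell M'_{k_2})\big),\qquad \sum P^2(x,y)\le We^{-\min(x,y)+o(B)}.
\end{equation}
The inequality follows from $\tau(x)\le e^{-x/2}\E e^{S/2}$ and $\E e^{\ell M_{k_i}/2}\le e^{C\sqrt B}$.

For $t\ge\ep B/4$ we have $\PP(\ell M_{k_i}>t)\le e^{-ct^2}$. So when $\min(x,y)\ge x_2$, arguments below $x_1$ contribute $O(e^{-cB^2})$ to the expectation in \eqref{marked}. This remains true if $T(z)$ is replaced by any function bounded by $2e^{\bar A-z}$.

{\it Step 1: the main system.} Apply Lemma \ref{le4} with $A=\bar A$ and $f=0$, and mark the system with $k=(1,1)$. For $\min(x,y)\ge x_2$, \eqref{rep} and \eqref{marked} give
\[
\sum P=e^{\bar A+\lambda^2}V+O(e^{-L}),\qquad \sum P^4\le\Big(\sum P^2\Big)^2\le e^{-B/3+4.5\ep B+o(B)}\le e^{-L}.
\]
Therefore
\begin{equation}\label{one}
-\sum\ln(1-P)=e^{\bar A+\lambda^2}V+\Theta+O(e^{-L}),\qquad \Theta:=\sum\Big(\frac{P^2}2+\frac{P^3}3\Big).
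\end{equation}

{\it Step 2: the density of the error.} Subscripts $x,y$ denote partial derivatives. The functions $V$ and $\Theta$ are the integrals of $-V_{xy}$ and $-\Theta_{xy}$ over the complement of $(-\infty,x]\times(-\infty,y]$. For $\Theta$ this holds because $P^2$ and $P^3$ are linear combinations of the functions $1-(1-P)^j$, and each $(1-P)^j$ is a smooth distribution function. Differentiation gives
\[
-V_{xy}=\frac{\varphi(\lambda)}{2\lambda}\,e^{-(x+y)/2}e^{-(x-y)^2/(8\lambda^2)}.
\]
Let $x\ge y$, and put $a=(x-S)/\ell$, $b=(y-S)/\ell$. Then $P=\E[\oP(a)+\Phi(a)\oP(b)]$. Considering the cases $b\le0$ and $b>0$ separately, we get
\[
\oP(b)+\varphi(b)\le Ce^{-\ell b/2},\qquad \varphi(a)\big(\Phi(b)+\varphi(b)\big)\le Ce^{-\ell b/2}e^{-(a-b)^2/4}.
\]
Hence $P$ and $|P_y|$ are at most $Ce^{-y/2}\E e^{S/2}$. The derivatives $|P_x|$ and $|P_{xy}|$ obey this bound with the additional factor $e^{-(x-y)^2/(8\lambda^2)}$. Also
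\[
\Theta_{xy}=\sum\big[(1+2P)P_xP_y+(1+P)PP_{xy}\big].
\]
Put $A^*=\bar A-B/6+3\ep B$, so that $W\le e^{A^*-\ep B}$. By symmetry and \eqref{mod}, the real entire function $g=-e^{-A^*}\Theta_{xy}/V_{xy}$ satisfies
\begin{equation}\label{g}
|g(x,y)|\le C\exp\big(-\ep B+\tfrac12|\re(x-y)|+C(\im x)^2+C(\im y)^2\big).
\end{equation}

{\it Step 3: cancelling the error.} Under $\phi$ the vector $\ell v$ meets the assumptions of \eqref{rep}. So the image of $e^{-s}\phi(v)\dd s\dd v$ under $(s,v)\mapsto(s+\ell v_1,s+\ell v_2)$ has density $-Z'V_{xy}$, where $Z'=\int e^{\ell v_1}\phi(v)\dd v=e^{o(B)}$. With $g_s(v)=g(s+\ell v_1,s+\ell v_2)$ it follows that
\[
e^{A^*}V-\Theta=\frac{e^{A^*}}{Z'}\iint e^{-s}(1+g_s(v))\,\mathbf 1\{s>\min(x-\ell v_1,y-\ell v_2)\}\,\phi(v)\dd v\dd s.
\]
Let $\min(x,y)\ge x_2$, and replace $(1+g_s)\phi$ by $\sum_kw_k(1+U_kg_s)\phi_k$. By \eqref{g}, the integral of $|1+g_s|\phi$ outside $\mathcal B$ is at most $e^{-B/6+o(B)}$. Hence, by Lemma \ref{le5}, the part $s\ge x_1$ changes by at most $e^{A^*-x_1-B/6+o(B)}\le e^{-L}$. The part $s<x_1$ requires $\ell\max(v_1,v_2)>x_2-s\ge\ep B/4$. It is therefore $O(e^{-cB^2})$ both before and after the replacement.

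Define $A_k$ and $f_k$ by
\[
e^{A_k}=\frac{e^{A^*}w_k}{Z'},\qquad f_k(z)=e^{A_k}\int_0^\infty e^{-z-t}\,U_kg_{z+t}\dd t,
\]
and let $\zeta_k=\min(x-\ell M_{k_1},y-\ell M'_{k_2})$. We have shown that
\[
e^{A^*}V-\Theta=\sum_k\E\big[e^{A_k-\zeta_k}+f_k(\zeta_k)\big]+O(e^{-L}).
\]
By \eqref{g}, $\|g_s\|\le e^{-\ep B+o(B)}$ for $|\im s|\le B^{1/3}$. So Lemma \ref{le4} applies to each $(A_k,f_k)$. Mark the resulting system with $k$. Summing over the blocks of all these systems, \eqref{marked} gives
\[
\sum P^2\le e^{A^*-B/6+2\ep B-x_2+o(B)}=e^{-B/3+5.25\ep B+o(B)}\le e^{-L},
\]
and consequently
\begin{equation}\label{two}
-\sum\ln(1-P)=e^{A^*}V-\Theta+O(B^4e^{-L}).
\end{equation}
The system belonging to $k$ has size at most $w_k^{3/2}\exp((\frac23-\frac14+13.5\ep)B+o(B))$. Marking multiplies this by at most $e^{B/4+o(B)}w_k^{-3/2}$. Including the main system, we have used at most $e^{(2/3+14\ep)B}$ vectors.

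{\it Step 4: conclusion.} Take all the marked systems independent, and let $F$ be the distribution function of the overall componentwise maximum. Define $A^\circ$ by $e^{A^\circ}=e^{\bar A+\lambda^2}+e^{A^*}$. Adding \eqref{one} and \eqref{two} gives
\[
-\ln F(x,y)=V(x-A^\circ,y-A^\circ)+O(B^4e^{-L}),\qquad \min(x,y)\ge x_2.
\]
If $\min(x,y)<x_2$, monotonicity shows that $F(x,y)$ and $H_\lambda(x-A^\circ,y-A^\circ)$ are both at most $2\exp(-e^{\ep B/4})$. The two distribution functions thus differ by $O(B^4e^{-L})$ everywhere.

Given $n$, take $B=\ln n/(\frac23+14\ep)$. Divide all vectors by $h_n=(B+2\lambda^2)^{1/2}$, and repeat one of them until there are exactly $n$. This is a Gaussian row satisfying \eqref{HRnew}. With $a_n=A^\circ/h_n$,
\[
\Delta_n\le C(\ln n)^4\,n^{-(1-18\ep)/(2+42\ep)}.
\]
Since $A^\circ=(1+5\ep)B+O(1)$, the claim follows on letting $\ep\to0$ slowly enough with $n$.

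For the boundary cases use the first components $X_{nk}$ of the array constructed for $\lambda=1$. Take $Y_{nk}=X_{nk}$ for $\lambda=0$, and an independent copy of the whole row for $\lambda=\infty$. \QED

\pf{Theorem}{th2} In this proof all constants are absolute, and the letters $A,B,L,S,T$ are used anew. Suppose that the distance is at most $e^{-L}$ with $L$ large. Put $S=h\max_kX_k$, $A=ha$ and $B=h^2$. Then
\begin{equation}\label{T}
T(x):=\PP(S>A+x)=e^{-x}\big(1+O(e^{-x}+e^{x-L})\big),\qquad x\ge0.
\end{equation}
We bound $T(3L)$ from both sides.

Remove repeated variables, and let $r_{jk}$ denote the correlations. The density of $\max_kX_k$ is
\[
\varphi(u)\sum_k\PP\big(X_j-r_{jk}X_k\le(1-r_{jk})u\ \text{ for all }j\ne k\big).
\]
It is thus $\varphi$ times a nondecreasing function, an observation that goes back to Ylvisaker \cite{Ylv}; see also \cite{CCK}. It follows that
\[
\PP(u+1<S\le u+2)\ge e^{-(u+3/2)/B}\,\PP(u<S\le u+1).
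\]
For $u=A+\ln L$, the ratio of the two probabilities is $e^{-1}(1+O(1/L))$ by \eqref{T}. Hence
\[
A+3L\ge B(1-C/L)+(3L-C\ln L).
\]
The arithmetic-geometric mean inequality gives $(A+3L)^2/(2B)\ge6L-C\ln L$. By the union bound,
\begin{equation}\label{up}
T(3L)\le n\oP\big((A+3L)/\sqrt B\big)\le nL^Ce^{-6L}.
\end{equation}

Ehrhard's inequality \cite{Ehr} states that $K\mapsto\Phi^{-1}(\PP(Z\in K))$ is concave under Minkowski combinations of convex sets, where $Z$ is a standard Gaussian vector. As $S$ is a convex function of such a vector, the function
\[
\beta(x)=\Phi^{-1}(1-T(x))=v(-\ln T(x))
\]
is concave. For large real $p$, both $v(p)$ and $1/v'(p)$ equal $\sqrt{2p}\,(1+O(\ln p/p))$. At $x^*=L-\ln L$, \eqref{T} therefore gives
\[
\beta(x^*)=\sqrt{2L}\,\big(1+O(\ln L/L)\big),\qquad \beta(x^*)-\beta(x^*-1)=\frac{1+O(\ln L/L)}{\sqrt{2L}}.
\]
By concavity $\beta(3L)\le2\sqrt{2L}\,(1+O(\ln L/L))$, and so
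\[
T(3L)=\oP(\beta(3L))\ge L^{-C}e^{-4L}.
\]
Comparison with \eqref{up} yields $2L\le\ln n+C\ln L$. For large $n$ this forces $L\le\frac12\ln n+C\ln\ln n$, which proves the claim. \QED

\pf{Corollary}{cor} Letting $y\to\infty$ shows that $\Delta_n$ is at least the univariate distance for the first margin. Both statements now follow from Theorems \ref{th1} and \ref{th2}. \QED

\end{document}
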